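# A Weiszfeld algorithm with a universal linear rate for the Fermat-Weber problem in Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a monotone reweighting algorithm for the Fermat-Weber problem with $m$ data points in an arbitrary Hadamard space. An iteration uses at most four exact weighted means and $O(m)$ distances. From every starting point, the $n$-th iterate lies within $6q^nr_0$ of the solution set, where $r_0$ is the initial distance to the farthest data point and $q=1-2^{-11}$ for all spaces and all data. The same holds for increasing convex costs that are concave in the squared distance. For the Fermat-Weber cost, a variant using approximate means attains a corresponding bound on the cost.

## 1. Introduction and main results

Vardi and Zhang (2001) modified Weiszfeld's algorithm so that, for noncollinear data in $\mathbb R^d$, it converges monotonically from every starting point. Here we give a different modification, whose error in distance decays at a rate independent of the problem, and which works in every complete space of nonpositive curvature. Section 2 contains the proofs. Section 3 treats general costs, constraints, continuous demand and inexact computation.

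**The location problem:** A *Hadamard space* is a complete metric space $(X,\rho)$ in which any two points $y,z$ are joined by a geodesic, and the point $p$ at fraction $\theta$ of the way from $y$ to $z$ satisfies

$$\rho^2(p,x)\le(1-\theta)\rho^2(y,x)+\theta\rho^2(z,x)-\theta(1-\theta)\rho^2(y,z),\qquad x\in X. \tag{1}$$

Examples are Euclidean, Hilbert and hyperbolic spaces, positive definite matrices with the affine-invariant metric, products of trees, and the space of phylogenetic trees. We do not assume smoothness, local compactness, a lower curvature bound, or that geodesics can be extended.

Given points $x_1,\dots,x_m\in X$, not all equal, and numbers $\eta_i>0$, the problem is to minimize

$$C(y)\equiv\sum_i\eta_id_i(y),\qquad d_i(y)\equiv\rho(y,x_i). \tag{2}$$

Write $C_*$ for the minimum, $\mathcal M$ for the set of minimizers, and $N\equiv\sum_i\eta_i$. Continuous, convex, coercive functions on $X$ attain their minimum (Bačák 2014b), so $\mathcal M$ is nonempty and closed. It may contain more than one point.

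For positive weights $w=(w_1,\dots,w_m)$ with sum $W$, the *weighted mean*

$$B(w)\equiv\arg\min_{x}\sum_iw_id_i^2(x) \tag{3}$$

exists, is unique, and satisfies the variance inequality (Sturm 2003)

$$\sum_iw_id_i^2(x)\ge\sum_iw_id_i^2(B(w))+W\rho^2(x,B(w)),\qquad x\in X. \tag{4}$$

In $\mathbb R^d$ it is $\sum_iw_ix_i/W$.

**The Weiszfeld algorithm and earlier work:** Put $\omega_i(t)\equiv\eta_i/t$. For a positive vector $\mathbf t=(t_1,\dots,t_m)$, let $\omega(\mathbf t)$ be the vector with entries $\omega_i(t_i)$. Weiszfeld (1937) moves from $y$ to $B(\omega(\mathbf t))$ with $t_i=d_i(y)$. Kuhn (1973) proved convergence in $\mathbb R^d$ when no iterate is a data point, and Vardi and Zhang (2001) removed this restriction. Katz (1974) studied local rates. Beck and Sabach (2015) obtained global sublinear rates with data-dependent constants.

The Vardi-Zhang iteration has no data-independent rate in distance. For the points $0$ and $1$ with weights $1+\delta$ and $1$, each step divides $y/(1-y)$ by $1+\delta$, so more than $1/\delta$ steps are needed to pass from $1/2$ to $1/4$. Adding a third point of sufficiently small weight gives a noncollinear example. The best published high-accuracy bound in $\mathbb R^d$ known to us is that of Cohen, Lee, Miller, Pachocki and Sidford (2016). Their randomized interior point method reaches cost $(1+\varepsilon)C_*$ in time $O(md\log^3(1/\varepsilon))$.

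Bačák (2014a) proved convergence of proximal splitting methods for (2) in locally compact Hadamard spaces. Goodwin, Lewis, López-Acedo and Nicolae (2026) bound the number of iterations of splitting methods by $O(\varepsilon^{-2})$. The steps of these methods follow single geodesics and are cheaper than (3). Closest to our setting, Criscitiello and Kim (2025) use weighted means as a subroutine on Hadamard manifolds. They recover the rates of Euclidean first-order methods independently of curvature, and for nonsmooth costs such as (2) those rates are polynomial in $1/\varepsilon$. We show that $O(\log(1/\varepsilon))$ weighted means suffice in every Hadamard space.

**A modification based on guessed distances:** Regard $t_i$ as a guess of the unknown distance $d_i(M)$, where $M\in\mathcal M$. We shall prove that for every positive vector $\mathbf t$,

$$\rho\big(B(\omega(\mathbf t)),M\big)\le\frac{\sum_i\omega_i(t_i)\,|t_i-d_i(M)|}{\sum_i\omega_i(t_i)}. \tag{5}$$

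If $\rho(y,M)\le r$, the guesses $d_i(y)$ are wrong by at most $r$. By (5), we can gain a fixed fraction of $r$ once we know the *signs* of most of these errors. It turns out that one extrapolated step reveals enough signs, however little that step moves.

Several ingredients have precedents. Weights truncated near the data appear in Pillutla, Kakade and Harchaoui (2022), and a shrinking smoothing level in Daubechies, DeVore, Fornasier and Güntürk (2010). Ostresh (1978) over-relaxed the Weiszfeld step, and Riedmiller and Braun (1993) used steps determined by signs alone. We were also guided by the observation of Cohen et al. (2016) that the Euclidean cost is nearly flat in at most one direction.

**The new algorithm:** The algorithm keeps a radius $r$, a pilot point $y$ within $r$ of a solution, and the reported iterate $z$. We use the convention $\operatorname{sgn}0=1$.

*Pilot step $P(y,r)$.* Put $\tau\equiv7r/8$ and $s\equiv r/32$.

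1. Let $t_i^{(0)}=\max\{d_i(y),\tau\}$, $w^{(0)}=\omega(\mathbf t^{(0)})$ and $p_1=B(w^{(0)})$. If $\rho(y,p_1)\ge r/16$, return the midpoint of $y$ and $p_1$.
2. Otherwise let $t_i^{(1)}=\max\{d_i(p_1),\tau\}$, $w^{(1)}=\omega(\mathbf t^{(1)})$, $w^{(2)}=5w^{(1)}-4w^{(0)}$ and $p_2=B(w^{(2)})$.
3. Let $t_i^{(3)}=t_i^{(1)}+s\operatorname{sgn}\{d_i(p_2)-t_i^{(1)}\}$ and $w^{(3)}=\omega(\mathbf t^{(3)})$. Return $p_3=B(w^{(3)})$.

*Descent step $Q(z,y,r)$.* Put $\lambda\equiv\rho(z,y)/2-r$. If $\lambda\le0$, return $z$. Otherwise return $B(\omega(\mathbf t))$ with
$$t_i=d_i(z)+\lambda\operatorname{sgn}\{d_i(y)-d_i(z)\}.$$

Start from any $z_0=y_0\in X$ and any $r_0>0$ such that some minimizer is within $r_0$ of $y_0$. With $q\equiv1-2^{-11}$, iterate

$$r_{n+1}=qr_n,\qquad y_{n+1}=P(y_n,r_n),\qquad z_{n+1}=Q(z_n,y_{n+1},r_{n+1}). \tag{6}$$

We check in Sect. 2 that all weights are positive and that $r_0=\max_id_i(y_0)$ is always admissible. Counting a midpoint as a mean, an iteration takes at most four means, $O(m)$ distances and $O(m)$ arithmetic operations.

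The following statements hold in every Hadamard space, for all data and all starting points, when the steps are computed exactly.

**Monotonicity:**
$$C(z_{n+1})\le C(z_n)\quad\text{for all }n\ge0. \tag{7}$$

**Convergence Theorem:** *The sequence $z_n$ converges to a point of $\mathcal M$, and*
$$\operatorname{dist}(z_n,\mathcal M)\le6\,q^n\,r_0\quad\text{for all }n\ge0. \tag{8}$$

**Relative error:** *If $y_0=B(\eta_1,\dots,\eta_m)$ and $r_0=2C(y_0)/N$, then*
$$C(z_n)\le(1+24q^n)\,C_*. \tag{9}$$

In a general space these results count weighted means, whose cost depends on the space. In $\mathbb R^d$ an iteration takes $O(md)$ real operations, including square roots. In a product of $k$ finite trees with $e$ edges in all, and data at vertices, it takes $O(e+km)$ operations. Indeed, (3) then splits over the factors, and two traversals of a tree give the quadratic to be minimized on each edge. In both cases $O(\log(1/\varepsilon))$ iterations give relative error $\varepsilon$. The value of $q$ was chosen to keep the proof short, and we make no claim about speed in practice.

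## 2. Proofs of (7)–(9)

Everything rests on two one-step estimates. Suppose $M\in\mathcal M$ and $\rho(y,M)\le r$. Then $P=P(y,r)$ satisfies

$$\rho(P,M)\le\tfrac{33}{32}r,\qquad\rho(P,M')\le qr\ \text{ for some }M'\in\mathcal M, \tag{10}$$

and for every $z\in X$ the point $Q=Q(z,y,r)$ satisfies

$$C(Q)\le C(z),\qquad\rho(Q,M)\le\tfrac12\rho(z,y)+2r. \tag{11}$$

Assume these for the moment. By (10) and induction, there are $M_n\in\mathcal M$ with $\rho(y_n,M_n)\le r_n$ and $\rho(y_{n+1},M_n)\le33r_n/32$. Hence (11) applies at every iteration, which gives (7). If $\rho(z_n,M_n)\le6r_n$, as holds for $n=0$, then (11) also gives

$$\rho(z_{n+1},M_{n+1})\le\tfrac12\big(6+\tfrac{33}{32}\big)r_n+2r_n\le6r_{n+1}.$$

This proves (8). Since $\rho(M_n,M_{n+1})\le3r_n$, the $M_n$ converge to a point of the closed set $\mathcal M$, and the $z_n$ have the same limit.

We now establish (5), obtain (9) along the way, and then prove (10) and (11).

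**Properties of the cost:** With Sect. 3 in mind, write $C=\sum_i\varphi_i(d_i)$, where $\varphi_i(t)=\eta_it$ and $\omega_i(t)=\varphi_i'(t)/t$. Except in the proof of (9), we use only that $\varphi_i$ is continuously differentiable on $[0,\infty)$ and that, on $(0,\infty)$,

$$\varphi_i'\text{ is positive and nondecreasing},\qquad\omega_i\text{ is nonincreasing}. \tag{12}$$

Let $t,t'>0$ and $b\ge0$. By (12), $\varphi_i'(b)$ lies between $\varphi_i'(t)=\omega_i(t)t$ and $\omega_i(t)b$. Therefore

$$|\omega_i(t)b-\varphi_i'(b)|\le\omega_i(t)|b-t|,\quad\text{with equality only if }\varphi_i'(b)=\varphi_i'(t). \tag{13}$$

For the same reason,

$$\omega_i(t')/\omega_i(t)\ \text{ lies between }1\text{ and }t/t'. \tag{14}$$

Finally, $\varphi_i(b)-\varphi_i(t)=\int_t^b\omega_i(v)v\,dv$ gives the usual quadratic majorization

$$\varphi_i(b)\le\varphi_i(t)+\tfrac12\omega_i(t)(b^2-t^2). \tag{15}$$

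**The distance from a mean to a solution:** Fix $M\in\mathcal M$, and put $b_i\equiv d_i(M)$ and $f_i\equiv\varphi_i'(b_i)$. For $z\ne M$ and $R=\rho(z,M)$, define $u_i$ by

$$d_i^2(z)=b_i^2+R^2+2b_iRu_i,$$

with $u_i=1$ if $b_i=0$. The triangle inequality gives $|u_i|\le1$.

By (1), the cost at fraction $\theta$ of the way from $M$ to $z$ is at most
$$\sum_i\varphi_i\Big(\sqrt{b_i^2+2\theta b_iRu_i+\theta^2R^2}\Big).$$
This bound equals $C_*$ at $\theta=0$, where its right derivative is $R\sum_if_iu_i$. As $M$ is optimal,

$$S(z)\equiv\sum_if_iu_i\ge0. \tag{16}$$

Set $S(M)=0$. If $R>\max_id_i(z)$, then $b_i>0$ and $u_i<0$ for all $i$, contradicting (16). Thus $r_0=\max_id_i(y_0)$ is admissible.

Now let $z=B(w)\neq M$. Inequality (4) with $x=M$ reads

$$WR\le-\sum_iw_ib_iu_i. \tag{17}$$

Adding $S(z)$ to both sides and using $|u_i|\le1$, we obtain for all positive weights

$$W\rho(B(w),M)+S(B(w))\le\sum_i|w_ib_i-f_i|. \tag{18}$$

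This is trivially true when $B(w)=M$. Inequality (5) follows from (18), (16) and (13).

To prove (9), note that $N\rho(y_0,M)\le C(y_0)+C_*\le2C(y_0)$, so the stated $r_0$ is admissible. Taking $w_i=\eta_i$ in (17) gives $N\rho(y_0,M)\le C_*$. Since $C$ is $N$-Lipschitz, $C(y_0)\le2C_*$. Then (8) yields $C(z_n)-C_*\le6Nq^nr_0\le24q^nC_*$.

**Proof of (10):** Write $R_j\equiv\rho(p_j,M)$, $W_j\equiv\sum_iw_i^{(j)}$ and $h\equiv\rho(y,p_1)$. For any $p\in X$,

$$\big|b_i-\max\{d_i(p),\tau\}\big|\le\max\{\rho(p,M),\tau\}. \tag{19}$$

For $d_i(p)\ge\tau$ this is the triangle inequality, and for $d_i(p)<\tau$ we have $-\tau\le b_i-\tau<\rho(p,M)$. By (5) and (19), $R_1\le r$.

If $h\ge r/16$, then (1) gives $\rho^2(P,M)\le r^2-h^2/4\le(1-2^{-10})r^2\le q^2r^2$, and (10) holds.

Suppose from now on that $h<r/16$. We have $|t_i^{(1)}-t_i^{(0)}|\le h$, so (14) gives $|w_i^{(1)}-w_i^{(0)}|\le w_i^{(1)}h/t_i^{(0)}$. Since $t_i^{(0)}\ge7r/8$ and $b_i\le t_i^{(0)}+r$,

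$$|w_i^{(1)}-w_i^{(0)}|\le\tfrac1{14}w_i^{(1)},\qquad4b_i|w_i^{(1)}-w_i^{(0)}|\le\tfrac{15}{28}\,r\,w_i^{(1)}. \tag{20}$$

In particular $\frac57w_i^{(1)}\le w_i^{(2)}\le\frac97w_i^{(1)}$, so the weights $w^{(2)}$ are positive. Also $t_i^{(3)}\ge\tau-s>0$. By (5) and (19), for every $M'\in\mathcal M$,

$$\rho(p_3,M')\le\max\{\rho(p_1,M'),\tau\}+s. \tag{21}$$

This proves the first part of (10). It also proves the second part whenever $p_1$ is within $15r/16$ of some minimizer. We may therefore assume that $R_1>15r/16$ and $p_1\notin\mathcal M$.

*The effect of extrapolation.* Define

$$\Lambda(w)\equiv\sum_i\big(R_1w_i-|w_ib_i-f_i|\big),\qquad F_i^{(j)}\equiv w_i^{(j)}b_i-f_i,\qquad D_i\equiv R_1w_i^{(1)}-|F_i^{(1)}|,$$

and put $D\equiv\sum_iD_i=\Lambda(w^{(1)})$ and $S\equiv S(p_1)$. By (13) and (19),

$$D_i\ge w_i^{(1)}\big(R_1-|b_i-t_i^{(1)}|\big)\ge0. \tag{22}$$

For real numbers $F$ and $\Delta$,

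$$|F+4\Delta|+4|F-\Delta|-5|F|\le2\big(4|\Delta|-|F|\big)^+.$$

To see this, assume by symmetry that $F\ge0$. The left side is then $2(-4\Delta-F)^++8(\Delta-F)^+$, and at most one of these terms is nonzero.

Apply this with $F=F_i^{(1)}$ and $\Delta=b_i(w_i^{(1)}-w_i^{(0)})$, so that $F+4\Delta=F_i^{(2)}$ and $F-\Delta=F_i^{(0)}$. By (20) and $r<16R_1/15$, we have $4|\Delta|\le\frac47R_1w_i^{(1)}$. Hence

$$|F_i^{(2)}|+4|F_i^{(0)}|-5|F_i^{(1)}|\le2\big(\tfrac47R_1w_i^{(1)}-|F_i^{(1)}|\big)^+\le\tfrac87D_i.$$

Summing over $i$ gives

$$\Lambda(w^{(2)})\ge5\Lambda(w^{(1)})-4\Lambda(w^{(0)})-\tfrac87D=\tfrac{27}7D-4\Lambda(w^{(0)}). \tag{23}$$

Inequality (18) for $w^{(0)}$ says that $\Lambda(w^{(0)})\le-S$. For $w^{(2)}$ it implies $W_2(R_1-R_2)\ge\Lambda(w^{(2)})$. Since $W_2\le\frac97W_1$, we conclude that

$$R_1-R_2\ge3(D+S)/W_1. \tag{24}$$

*The gain in (24) is positive.* This is clear if $D>0$, so suppose $D=0$. Then (22) and (13) give $|b_i-t_i^{(1)}|=R_1$ and $\varphi_i'(t_i^{(1)})=f_i$ for every $i$. If $d_i(p_1)<\tau$, the bounds following (19) would give $|b_i-t_i^{(1)}|<R_1$. Therefore $t_i^{(1)}=d_i(p_1)$.

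It follows that $d_i(p_1)-b_i=R_1u_i$, where $u_i=\pm1$ is the number defined above for $z=p_1$. Moreover, $\varphi_i$ is affine with slope $f_i$ between $b_i$ and $d_i(p_1)$. Thus $C(p_1)-C_*=R_1S$, and $S>0$ because $p_1\notin\mathcal M$. In either case, $R_2<R_1$.

*Most signs are correct.* Let $J\equiv\{i:|b_i-t_i^{(1)}|\le R_2\}$. By (22) and (24),

$$\sum_{i\in J}w_i^{(1)}\le\frac{D}{R_1-R_2}\le\frac{W_1}3. \tag{25}$$

For $i\notin J$ we have $|d_i(p_2)-b_i|\le R_2<|b_i-t_i^{(1)}|$. Hence $d_i(p_2)-t_i^{(1)}$ has the sign of $b_i-t_i^{(1)}$, and

$$|b_i-t_i^{(3)}|=\big|\,|b_i-t_i^{(1)}|-s\,\big|\le R_1-s.$$

For $i\in J$ we still have $|b_i-t_i^{(3)}|\le R_1+s$.

Since $t_i^{(1)}\ge28s$, (14) shows that $w_i^{(3)}/w_i^{(1)}\in[\frac{28}{29},\frac{28}{27}]$. So $J$ carries at most the fraction $\frac{29}{27}\cdot\frac13<\frac25$ of $W_3$. By (5),

$$R_3\le R_1-s+\tfrac25\cdot2s=R_1-r/160\le qr. \tag{26}$$

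This completes the proof of (10).

**Proof of (11):** Let $R\equiv\rho(z,M)$. If $\lambda\le0$, then $Q=z$ and $R\le\rho(z,y)+r\le\rho(z,y)/2+2r$, as required.

Suppose $\lambda>0$. Put $a_i\equiv d_i(z)$, $\sigma_i\equiv\operatorname{sgn}\{d_i(y)-a_i\}$ and $v_i\equiv\sigma_i(b_i-a_i)$. If $\sigma_i=-1$, then $\rho(z,y)\le a_i+d_i(y)<2a_i$, so $t_i=a_i-\lambda>r$. If $\sigma_i=1$, then $t_i\ge\lambda$. Thus all $t_i$ are positive. From $\rho(y,M)\le r$ we get

$$-r\le v_i\le R,\qquad R\ge\rho(z,y)-r=2\lambda+r. \tag{27}$$

Consequently $|b_i-t_i|=|v_i-\lambda|\le R-\lambda$, and (5) gives $\rho(Q,M)\le R-\lambda\le\rho(z,y)/2+2r$.

To compare costs, let $\theta\equiv\lambda/R<1/2$, and let $p$ be the point at fraction $\theta$ of the way from $z$ to $M$. Put $\ell_i\equiv(1-\theta)a_i+\theta b_i$, so that $t_i-\ell_i=\sigma_i\theta(R-v_i)$. By (27), $v_i\ge-(1-2\theta)R$, which is the same as $\theta(R-v_i)\le(1-\theta)(R+v_i)$. Hence (1) gives

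$$d_i^2(p)\le\ell_i^2-\theta(1-\theta)(R^2-v_i^2)\le\ell_i^2-(t_i-\ell_i)^2=t_i^2+2t_i(\ell_i-t_i).$$

Using (15), the minimizing property of $Q=B(\omega(\mathbf t))$, and the convexity of $\varphi_i$, we find

$$\begin{aligned}C(Q)&\le\sum_i\Big\{\varphi_i(t_i)+\tfrac12\omega_i(t_i)\big(d_i^2(p)-t_i^2\big)\Big\}\\&\le\sum_i\big\{\varphi_i(t_i)+\varphi_i'(t_i)(\ell_i-t_i)\big\}\\&\le\sum_i\varphi_i(\ell_i)\le(1-\theta)C(z)+\theta C_*.\end{aligned} \tag{28}$$

This proves (11), and with it (7)–(9). It also shows that the cost drops strictly whenever the descent step moves a nonoptimal point.

## 3. Extensions

**General cost functions:** Consider

$$C(y)\equiv\sum_i\varphi_i(d_i(y)), \tag{29}$$

where each $\varphi_i$ is continuously differentiable and convex on $[0,\infty)$, $\varphi_i'>0$ on $(0,\infty)$, and $\varphi_i(\sqrt t)$ is concave. For this class Vardi and Zhang (2001) proved convergence of the cost in $\mathbb R^d$, without a rate. It contains the powers $a_it^{p_i}$ with $a_i>0$ and $1\le p_i\le2$, and the Huber costs. More generally, it contains the strictly increasing convex costs with concave derivative, which Schötz (2023) studied in Hadamard spaces.

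*For the costs (29), algorithm (6) with $\omega_i(t)=\varphi_i'(t)/t$ satisfies (7) and the Convergence Theorem (8), with the same constants. The choice $r_0=\max_id_i(y_0)$ remains admissible.*

Indeed, $C$ is continuous, convex and coercive. The derivative of $\varphi_i(\sqrt t)$ is $\omega_i(\sqrt t)/2$, so (12) holds, and the proofs of Sect. 2 apply as written.

**Constraints and penalties:** Let $H:X\to(-\infty,\infty]$ be lower semicontinuous and convex, with $H(y_0)<\infty$. For example, $H$ may be the indicator of a closed convex set. Replace $B(w)$ by the minimizer of $\frac12\sum_iw_id_i^2+H$. By strong convexity it exists, is unique, and satisfies (4) with $2H(x)$ added on the left and $2H(B(w))$ on the right (Bačák 2014b).

*If $C$ is as in (29) and $C+H$ has a minimizer within $r_0$ of $y_0$, then (7) and (8) hold for $C+H$.*

For $z\neq M$ with $H(z)<\infty$, put $K\equiv\{H(z)-H(M)\}/R$. By convexity of $H$, (16) becomes $S(z)+K\ge0$, and the right side of (17) gains the term $-K$. Thus (18) and the proof of (10) hold with $S+K$ in place of $S$ and $C+H$ in place of $C$. In (28) one adds the inequality $H(p)\le(1-\theta)H(z)+\theta H(M)$.

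**Continuous demand:** Let $X$ be separable and $C(y)=\int\rho(y,x)\,\nu(dx)$, where $\nu$ is a nonzero finite Borel measure with finite first moment, not concentrated at one point. The guesses become functions $t(x)$, and means are taken with respect to $w(x)\nu(dx)$, with $\omega(t)=1/t$.

*Statements (7)–(9) hold in this setting, with $N=\nu(X)$ and with $y_0$ in (9) the mean of $\nu$.*

Every $t(x)$ used by the algorithm is bounded away from zero and differs from $\rho(y_0,x)$ by a bounded function. Hence the integrals that replace the sums in the proofs of (10) and (11) are finite. Means exist and satisfy (4), written in terms of differences of squared distances, under a first moment condition (Sturm 2003). The difference quotients leading to (16) are bounded by $R$, so dominated convergence applies. The remaining arguments are pointwise, with "every $i$" read as "almost every $x$".

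**Inexact means:** In many spaces (3) can only be approximated. Return to the cost (2), let $r_0$ be admissible, and let $0<\varepsilon<1$. Add the data point $x_0=y_0$ with cost $\varphi_0(t)=\mu t^2/2$, where $\mu\equiv\varepsilon N/r_0$. Run only the pilot steps on this enlarged problem, with $q'\equiv1-2^{-12}$ in place of $q$, until $r_n\le\varepsilon r_0$.

*Suppose distances and midpoints are exact, and each of $p_1,p_2,p_3$ is computed within distance $\gamma\equiv2^{-13}\varepsilon^3r_0$ of the mean for the weights actually used. Then the procedure uses at most $3\lceil2^{12}\ln(1/\varepsilon)\rceil$ approximate means, and its last point satisfies*

$$C(y_n)\le C_*+\tfrac32\varepsilon Nr_0. \tag{30}$$

For $r_0=2C(y_0)/N$, the error in (30) is $3\varepsilon C(y_0)$.

**Proof of (30):** Let $M$ minimize the enlarged cost. Comparing with a minimizer of $C$ within $r_0$ of $y_0$ gives $\rho(y_0,M)\le r_0$ and $C(M)\le C_*+\varepsilon Nr_0/2$. Since $C$ is $N$-Lipschitz, it suffices to show that $\rho(y,M)\le r$ and $r>\varepsilon r_0$ imply $\rho(P,M)\le q'r$.

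We follow the proof of (10), with $p_j$ denoting the computed points. Now $\gamma\le2^{-13}r$ and $R_1\le r+\gamma$. If the midpoint is returned, then
$$\rho^2(P,M)\le(r+\gamma)^2-2^{-10}r^2\le(q'r)^2.$$
Otherwise, if $R_1\le15r/16$, then (21) with its added error gives $R_3\le31r/32+\gamma\le q'r$.

In the remaining case, (20), (22) and (23) are unchanged. The added point has $\omega_0\equiv\mu$ and $F_0^{(1)}=0$, so $D\ge\mu R_1\ge\frac{15}{16}\varepsilon^2N$. Also $W_1\le N/\tau+\mu\le\frac{15}7N/(\varepsilon r_0)$. Therefore

$$D/W_1\ge\tfrac7{16}\varepsilon^3r_0\ge100\gamma.$$

Inequality (18), applied to the exact means, gives $\Lambda(w^{(0)})\le\gamma W_0$ and $R_1-R_2\ge\Lambda(w^{(2)})/W_2-\gamma$. By (20), $W_0/W_2\le3/2$. So (23) yields

$$R_1-R_2\ge3D/W_1-7\gamma\ge2.93\,D/W_1>0.$$

Thus (25) holds with $2.93$ in place of $3$. Since $29/(27\cdot2.93)<2/5$, the argument for (26) gives

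$$R_3\le R_1-r/160+\gamma\le r+2\gamma-r/160\le q'r.$$

This proves (30).
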